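# A Hamiltonicity Gap for Jordan-Form Distributed Observers with Shared Edge Weights and Scalar Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattore, Valcher, Gao and Yang characterized the existence of a discrete-time distributed observer in which all Jordan miniblocks share one weighted digraph and each has its own scalar coupling gain. We study how much can be gained by also designing the nonnegative edge weights. Suppose that each of the $N$ agents is the only one that fully observes some miniblock whose eigenvalue has modulus at least $\lambda_*>1$. If the digraph is Hamiltonian, every $\lambda_*$ can be handled. If it is not, we prove that convergence forces $1-1/\lambda_*\le(2+3\ln N)/(N-1)$, whatever the weights and gains. An example shows that this bound is optimal up to a factor $3+o(1)$. For a common gain that averages the estimates, we find the sharp leading constant. The order $\ln N/N$ persists when every agent has its own scalar gain for every miniblock. As a consequence, deciding whether suitable weights exist is NP-hard. For one gain per miniblock, we also extend the bound to miniblocks observed by several agents.

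## I. Introduction

In distributed state estimation, a network of agents must reconstruct the state of a system that none of them can observe alone. In discrete time, a larger coupling gain does not make consensus arbitrarily fast. The network may therefore limit how unstable the observed system can be.

Several designs avoid this limit by using additional resources. Park and Martins [4] and Wang and Morse [5] enlarge the observer state. Wang, Liu, Anderson and Morse [6] use several consensus rounds per sample. Mitra and Sundaram [7] choose separate edge weights for separate portions of the state.

Gao and Yang [2] instead use one weighted graph and one scalar gain in Jordan coordinates. Fattore, Valcher, Gao and Yang [1] allow one gain per Jordan miniblock, and their extended paper [3] compares two versions of this scheme. These works give exact solvability tests for given weights, in terms of the spectra of grounded Laplacians.

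For undirected networks, grounding is known to make consensus scale poorly [8], [9]. Asymmetric weights behave differently: for any single miniblock, a spanning forest gives convergence in finitely many steps. The difficulty in [1] is that the same weights must serve all miniblocks, whose information enters the network at different nodes.

This paper bounds what the observer of [1] can achieve over all nonnegative weights. Suppose that every agent is the only full observer of some miniblock with eigenvalue of modulus at least $\lambda_*$. A Hamiltonian digraph imposes no limit on $\lambda_*$. For the best non-Hamiltonian digraph, the limit is $1+\Theta(\ln N/N)$, even with agent-dependent scalar gains. We determine the leading constant for a common averaging gain. For the gains of [1], we only locate it between $1$ and $3$. Remark 10 gives a comparison with earlier work, including results on Hamiltonian cycles and Markov chains.

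Section II states the problem and reduces it to one about nonnegative matrices. Section III proves the bounds and their sharpness. Section IV applies them to the Pendubots of [1], and Section V concludes.

**Notation.** We write $[h,k]=\{h,\dots,k\}$, and $\rho(X)$ for the spectral radius of $X$. The matrix $X_{(S)}$ is obtained from $X$ by deleting the rows and columns indexed in $S$. Braces around singletons are often omitted. An empty matrix has determinant $1$ and spectral radius $0$.

The digraph $\mathcal G=(\mathcal V,\mathcal E)$ has node set $\mathcal V=[1,N]$ and no self-loops. A *cycle* is a directed cycle without repeated nodes, and in set operations it stands for its node set. The digraph is *Hamiltonian* if some cycle contains every node.

A *weighting* is a nonnegative matrix $\mathcal A$ with $[\mathcal A]_{i,j}=0$ unless $(j,i)\in\mathcal E$. We set $d_i\doteq\sum_j[\mathcal A]_{i,j}$, $\mathcal D\doteq\mathrm{diag}\{d_i\}$ and $\mathcal L\doteq\mathcal D-\mathcal A$.

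## II. Problem Set-up

Consider the system and sensors

$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in[1,N],\tag{1}$$

where $A$ is in Jordan form with real eigenvalues. Let $J_h$ range over the unstable miniblocks, with eigenvalues $\lambda_h$, $|\lambda_h|\ge1$. Let $x^h$, $B^h$ and $C_i^h$ be the corresponding blocks of $x$, $B$ and $C_i$.

The *informed set* $S_h$ consists of the agents $i$ for which $(J_h,C_i^h)$ is observable. It is the set $\mathcal V_3^{\ell,h_\ell}$ of [1].

**Assumption 1** ([1, Assumptions 1 and 2]). The agents are jointly detectable. For each agent $i$ and each unstable eigenvalue, the first nonzero columns of the nonzero blocks $C_i^h$ associated with that eigenvalue are linearly independent.

**Assumption 2.** The digraph $\mathcal G$ is strongly connected, and $N\ge3$.

Both assumptions hold throughout. The agents in $S_h$ estimate $x^h$ with local Luenberger observers. Every other agent runs

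$$\hat x_i^h(t+1)=J_h\hat x_i^h(t)+B^hu(t)+k_i^hJ_h\sum_j[\mathcal A]_{i,j}\big(\hat x_j^h(t)-\hat x_i^h(t)\big).\tag{2}$$

We consider three nested classes of gains.

- **(G1)** One averaging gain: $k_i^h=k$, with $0\le kd_i\le1$ for all $i$.
- **(G2)** One real gain per miniblock: $k_i^h=k^h$. This is the class of [1].
- **(G3)** Arbitrary real gains $k_i^h$.

Put $K_h\doteq\mathrm{diag}\{k_i^h\}_{i\notin S_h}$. The errors in (2) have state matrix $(I-K_h\mathcal L_{(S_h)})\otimes J_h$ and are driven by the decaying Luenberger errors. Hence they vanish for all initial conditions if and only if

$$\rho\big(I-K_h\mathcal L_{(S_h)}\big)<1/|\lambda_h|\qquad\text{for every }h.\tag{3}$$

In class (G2), this is Theorem 4 of [1]. A weighting and gains satisfying (3) form a *successful design*.

**Remark 1.** Condition (3) is unchanged for complex eigenvalues in real Jordan form. Since (3) is strict, allowing zero weights on some edges does not affect solvability.

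Call a family of subsets of $\mathcal V$ *threaded* if a single node or a single cycle of $\mathcal G$ meets all its members.

**Proposition 2.** *If the family of all informed sets is threaded, there is a successful design in (G1) for which every matrix $I-K_h\mathcal L_{(S_h)}$ is nilpotent.*

*Proof.* Let $\gamma$ be the node or cycle, and give its edges weight $1$. For each node outside $\gamma$, give weight $1$ to the last edge of a shortest path from $\gamma$ to that node. Set all other weights to $0$ and take $k=1$. Every node outside $S_h$ has $d_i=1$, so $I-\mathcal L_{(S_h)}=\mathcal A_{(S_h)}$. The digraph of this matrix has no cycle. ∎

To obtain converse results, fix a *selection*, by which we mean a nonempty collection of unstable miniblocks whose informed sets are distinct and different from $\mathcal V$. We use the following symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal S$ | Family of the selected informed sets |
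| $\lambda_*$ | Smallest modulus of a selected eigenvalue |
| $\delta$ | $1-1/\lambda_*$ |
| $\kappa_a^S$ | Effective gain $k_a^hd_a$, for $S=S_h\in\mathcal S$ and $a\notin S$ |

From here through Theorem 7, the design is successful and $\mathcal S$ is not threaded. We also take $\lambda_*>1$, since all our bounds are trivial otherwise.

**Step 1: reduction to nonnegative matrices.** By (3), each $\mathcal L_{(S)}$ with $S\in\mathcal S$ is nonsingular. Every node lies outside some $S\in\mathcal S$, so all $d_a$ are positive. Thus $Q\doteq\mathcal D^{-1}\mathcal A$ is stochastic. For $v\in\mathbb R^N$, define

$$X(v)\doteq\mathrm{diag}\{e^{v_a}\}\,Q .$$

**Lemma 3.** *In class (G3), every $S\in\mathcal S$ has the following properties.*

*i) $\kappa_a^S>\delta$ for all $a\notin S$.*

*ii) $\sum_{a\notin S}(\kappa_a^S-1)^2\le(N-1)/\lambda_*^2$.*

*iii) $\rho(X(v)_{(S)})<1$ whenever $e^{v_a}\le\kappa_a^S/(\kappa_a^S-\delta)$ for all $a\notin S$. In particular, it suffices that $v_a\le\delta/\kappa_a^S$ for all $a\notin S$.*

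*Proof.* By (3), the eigenvalues of $H\doteq\mathrm{diag}\{\kappa_a^S\}(I-Q_{(S)})$ have real part greater than $\delta$. Hence $\kappa_a^S\ne0$. Also $\rho(Q_{(S)})<1$, because $Q_{(S)}$ is substochastic and does not have the eigenvalue $1$.

For $t\in[0,1]$ (a real interval), suppose that $\mathrm{diag}\{\kappa_a^S\}(I-tQ_{(S)})z=\mathrm i\omega z$, with $\omega$ real and $z\ne0$. Then

$$(1-\mathrm i\omega/\kappa_a^S)z_a=t[Q_{(S)}z]_a.$$

This gives $|z|\le Q_{(S)}|z|$ entrywise, contradicting $\rho(Q_{(S)})<1$. So no eigenvalue crosses the imaginary axis as $t$ decreases to $0$, and all $\kappa_a^S$ are positive.

It follows that $H-\delta I$ has nonpositive off-diagonal entries and spectrum in the open right half-plane. Such a matrix maps some positive vector $z$ to a positive vector [10, Ch. 6]. Thus

$$(\kappa_a^S-\delta)z_a>\kappa_a^S[Q_{(S)}z]_a\ge0,$$

which proves i) and iii).

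Finally, $I-H$ has nonnegative off-diagonal entries. Therefore

$$\sum_{a\notin S}(1-\kappa_a^S)^2\le\mathrm{tr}\big((I-H)^2\big)\le(N-1)/\lambda_*^2. \qquad\blacksquare$$

Part ii) and the Cauchy–Schwarz inequality give

$$\kappa_a^S\le2\sqrt N,\qquad\sum_{a\notin S}\kappa_a^S\le2(N-1).\tag{4}$$

In class (G2), put $\kappa_a\doteq\max\{\kappa_a^S:S\in\mathcal S,\ a\notin S\}$ and $\bar v_a\doteq\delta/\kappa_a$. Then

$$\rho\big(X(\bar v)_{(S)}\big)<1\qquad\text{for all }S\in\mathcal S.\tag{5}$$

Let $S^*\in\mathcal S$ correspond to the largest selected gain $k^h$. Then $\kappa_a=\kappa_a^{S^*}$ for all $a\notin S^*$.

**Step 2: expansion over cycles.** Let $X$ be any weighting, and let $i$ be a node with $\rho(X_{(i)})<1$. Put $\Delta(S)\doteq\det(I-X_{(S)})$. Let $w(\gamma)$ be the product of the entries $[X]_{a,b}$ over the edges $(b,a)$ of a cycle $\gamma$.

Below, $\gamma$ ranges over the cycles through $i$ with $w(\gamma)>0$. Define

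$$\phi_\gamma\doteq\frac{w(\gamma)\Delta(\gamma)}{\Delta(i)},\qquad g_b\doteq\frac{\Delta(\{i,b\})}{\Delta(i)}\quad(b\ne i).$$

Lemma A.1 in the Appendix gives $\phi_\gamma>0$, $g_b\ge1$ and

$$\phi\doteq\sum_\gamma\phi_\gamma=1-\frac{\Delta(\emptyset)}{\Delta(i)}.\tag{6}$$

For stochastic $X$, the numbers $\phi_\gamma$ form the classical distribution of a loop-erased excursion from $i$ [11, Ch. 9].

**Lemma 4.** *If $i\notin S$ and $\rho(X_{(S)})<1$, then*

$$\sum_{\gamma\cap S=\emptyset}\phi_\gamma<\prod_{b\in S}g_b.$$

*Proof.* Delete the nodes of $S$ one at a time and use Lemma A.1 ii). This gives $\Delta(\gamma)\le\Delta(\gamma\cup S)$ and $\Delta(S\cup i)\le\Delta(i)\prod_{b\in S}g_b$. By Lemma A.1 i) and $\Delta(S)>0$,

$$\sum_{\gamma\cap S=\emptyset}w(\gamma)\Delta(\gamma\cup S)=\Delta(S\cup i)-\Delta(S)<\Delta(S\cup i).$$

Combining the three inequalities proves the claim. ∎

## III. Problem Solution

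**Indispensable agents:** We first take $\mathcal S=\{\{1\},\dots,\{N\}\}$. By Assumption 1 and the PBH test, such a selection exists exactly when removing any agent destroys joint detectability. This is the marginal joint detectability of [12]. The family $\mathcal S$ is threaded if and only if $\mathcal G$ is Hamiltonian.

We will show that $\phi$ grows exponentially with $v$. Without a Hamiltonian cycle, it also satisfies a Riccati inequality and must blow up soon afterwards.

Choose the node $i$ that minimizes $\det(I-Q_{(i)})$. All these determinants are positive, by Lemma 3. Apply Step 2 to $X(v)$, for those $v$ with $\rho(X(v)_{(i)})<1$.

A determinant is affine in each row, so $\partial\Delta(S)/\partial v_a=\Delta(S)-\Delta(S\cup a)$. Differentiating (6) gives

$$\frac{\partial\phi}{\partial v_i}=\phi,\qquad\frac{\partial\phi}{\partial v_b}=(\phi-1)g_b+\frac{\Delta(b)}{\Delta(i)}\quad(b\ne i).\tag{7}$$

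Similarly,

$$\frac{\partial\ln\phi_\gamma}{\partial v_a}=\begin{cases}1,&a=i,\\ g_a,&a\in\gamma\setminus i,\\ g_a-\Delta(\gamma\cup a)/\Delta(\gamma),&a\notin\gamma.\end{cases}$$

By Lemma A.1 ii), the last expression is the total weight of the closed walks at $a$ that avoid $i$ and meet $\gamma$. All three expressions are therefore nonnegative and nondecreasing in $v$.

Let $n_\gamma(a)$ be this derivative at $v=0$, and put $p_\gamma\doteq\phi_\gamma(0)$. Integration along the segment from $0$ to $v\ge0$ gives

$$\phi_\gamma(v)\ge p_\gamma\exp\Big(\sum_av_an_\gamma(a)\Big).\tag{8}$$

Since $Q$ is stochastic, (6) gives $\sum_\gamma p_\gamma=1$. Write $\mathbb E$ for expectation under this distribution. By (7) and the choice of $i$,

$$\mathbb E\,n_\gamma(a)=\frac{\det(I-Q_{(a)})}{\det(I-Q_{(i)})}\ge1\qquad\text{for all }a.\tag{9}$$

**Lemma 5.** *Let $\mathcal G$ be non-Hamiltonian and let $\tau,D,T>0$. Let $c\in\mathbb R^N$ satisfy $c_a\ge1/D$ for all $a$ and $\sum_ac_a\ge T$. If $\rho(X(\tau c)_{(b)})<1$ for every node $b$, then*

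$$\tau T\le1+\ln(1+DT).$$

*Proof.* Put $f(\theta)\doteq\phi(\theta c)$ for $0<\theta\le\tau$. By (8), (9) and Jensen's inequality, $f(\theta)\ge e^{\theta T}>1$.

Every cycle misses a node, so Lemma 4 gives $f\le\sum_{b\ne i}g_b$. Since $\Delta(b)>0$, (7) yields

$$f'\ge\frac{f-1}{D}\sum_{b\ne i}g_b\ge\frac{f(f-1)}{D}.$$

Thus the negative function $\ln(1-1/f)$ has derivative at least $1/D$.

Let $\theta_0\doteq\ln(1+DT)/T$. If $\tau\le\theta_0$, we are done. Otherwise,

$$\frac{\tau-\theta_0}{D}\le-\ln\Big(1-\frac1{f(\theta_0)}\Big)\le\frac1{f(\theta_0)-1}\le\frac1{DT}.\qquad\blacksquare$$

**Theorem 6.** *Let Assumptions 1 and 2 hold. Suppose that each agent is the only informed agent of some miniblock whose eigenvalue has modulus at least $\lambda_*>1$.*

*If $\mathcal G$ is Hamiltonian, a successful design exists in (G1). If $\mathcal G$ is not Hamiltonian, the existence of a successful design implies:*

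*i) in class (G1), $\ \lambda_*^N\le e(N+1)$;*

*ii) in class (G2), $\ 1-\dfrac1{\lambda_*}\le\dfrac{2+3\ln N}{N-1}$;*

*iii) in class (G3), $\ 1-\dfrac1{\lambda_*}\le\dfrac{48\ln N}{N-1}$.*

*Proof.* The first assertion follows from Proposition 2. For the others, select one such miniblock per agent. It suffices to take $\lambda_*$ equal to the smallest selected modulus.

i) Here $\kappa_a^S\le1$, so $\kappa_a^S/(\kappa_a^S-\delta)\ge1/(1-\delta)=\lambda_*$. By Lemma 3, we may apply Lemma 5 with $c_a=1$, $\tau=\ln\lambda_*$, $D=1$ and $T=N$.

ii) Take $c_a=1/\kappa_a$ and $\tau=\delta$, as allowed by (5). Applying (4) to $S^*$ gives $\sum_ac_a\ge(N-1)/2$. So Lemma 5 applies with $T=(N-1)/2$ and $D=2\sqrt N$. The claim follows from $1+DT\le N^{3/2}$.

iii) We now use a different vector $v$ for each missed node. Put $M\doteq N-1$. We may assume $M\ge12$, since otherwise the bound exceeds $1$. In this part, $a$ and $b$ range over $\mathcal V\setminus i$.

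For $a\ne b$, set

$$\sigma_{ab}\doteq\kappa_a^{\{i\}}+\kappa_a^{\{b\}},\qquad\Sigma_a\doteq\sum_{b\ne a}\sigma_{ab}.$$

By (4),

$$\sum_{a\ne b}\sigma_{ab}\le4M\ \text{ for each }b,\qquad\sum_a\Sigma_a\le4M^2.\tag{10}$$

Fix $b$. Let $v_a=\delta/\sigma_{ab}$ for $a\ne b$, and let $v_i=v_b=0$. By Lemma 3, both $X(v)_{(i)}$ and $X(v)_{(b)}$ have spectral radius below $1$.

The first of these matrices keeps this property if row $b$ is multiplied by $\beta=\kappa_b^{\{i\}}/(\kappa_b^{\{i\}}-\delta)$. Hence $\beta\Delta(i)-(\beta-1)\Delta(\{i,b\})>0$. This means that

$$n_\gamma(b)\le g_b(v)<\kappa_b^{\{i\}}/\delta\qquad\text{for all }\gamma.\tag{11}$$

Define

$$Y_{\gamma,b}\doteq\sum_{a\ne b}\frac{n_\gamma(a)}{\sigma_{ab}},\qquad Y_\gamma\doteq\max_{b\notin\gamma}Y_{\gamma,b}.$$

The maximum exists because $\mathcal G$ is not Hamiltonian. Lemma 4, (8) and (11) give $\sum_{\gamma\not\ni b}p_\gamma e^{\delta Y_{\gamma,b}}<\kappa_b^{\{i\}}/\delta$. Summing over $b$ and using (4), we obtain

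$$\mathbb E\,e^{\delta Y_\gamma}\le2M/\delta.\tag{12}$$

It remains to bound the left-hand side from below. Put $W_\gamma\doteq\sum_an_\gamma(a)/\Sigma_a$. By (9), (10) and Cauchy–Schwarz, $\mathbb E\,W_\gamma\ge1/4$. By (11) and $\Sigma_a\ge(M-1)\kappa_a^{\{i\}}$, we also have $W_\gamma\le2/\delta$.

Call $\gamma$ *long* if it contains at least $M/2$ nodes besides $i$. Since $n_\gamma(a)\ge1$ on $\gamma$, (10) shows that a long cycle has

$$Y_\gamma\ge\frac{(M/2)^2}{4M}=\frac M{16}.$$

Any other cycle misses $r>M/2$ nodes. Averaging $Y_{\gamma,b}$ over those nodes and applying Cauchy–Schwarz gives

$$Y_\gamma\ge\frac1r\sum_an_\gamma(a)\sum_{b\notin\gamma,\ b\ne a}\frac1{\sigma_{ab}}\ge\frac{(r-1)^2}{r}W_\gamma\ge\frac M3W_\gamma.$$

If the long cycles have probability at least $\delta/32$, then

$$\mathbb E\,e^{\delta Y_\gamma}\ge\frac{\delta}{32}e^{\delta M/16}.\tag{13}$$

Otherwise, they contribute at most $1/16$ to $\mathbb E\,W_\gamma$. Then $\mathbb E\,Y_\gamma\ge(M/3)(3/16)=M/16$, and Jensen's inequality again gives (13).

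Together, (12) and (13) imply $\delta^2e^{\delta M/16}\le64M$. If $\delta>48\ln N/M$, the left-hand side exceeds $(48/M)^2N^3>64M$, a contradiction. ∎

**General informed sets:** We now allow several informed agents per miniblock.

**Theorem 7.** *Let Assumptions 1 and 2 hold, and consider a selection whose family $\mathcal S$ is not threaded. Suppose that every member of $\mathcal S$ has at most $s$ nodes, and that $m\ge1$ members are pairwise disjoint. The existence of a successful design implies:*

*i) in class (G1), $\ 1-\dfrac1{\lambda_*}\le\dfrac{8s\ln N}{m}$;*

*ii) in class (G2), $\ 1-\dfrac1{\lambda_*}\le\dfrac{48s\ln N}{m}\sqrt{\dfrac Nm}$;*

*iii) in class (G3), $\ \lambda_*<2N^{3/2}$.*

*Proof.* We treat i) and ii) together. We may assume $\delta\ge s/N$, since otherwise both bounds hold. Set

$$\varepsilon\doteq\frac{\delta}{4s\sqrt N},\qquad R\doteq N^{4s}.$$

Then $1+1/\varepsilon\le1+4N^{3/2}\le N^3$.

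Fix $U=\{i_1,\dots,i_p\}\in\mathcal S$. For $t=0,\dots,p$, obtain $X_t$ from $e^{-t\varepsilon}X(\bar v)$ by dividing rows $i_1,\dots,i_t$ by $R$ and setting rows $i_{t+1},\dots,i_p$ to zero. We show by induction that $\rho(X_t)<1$. The case $t=0$ is (5).

For $t\ge1$, put $i=i_t$, and let $Z$ be $X_t$ with row $i$ multiplied by $R$. Since $Z\le X(\bar v)$ entrywise, $\rho(Z_{(S)})<1$ for every $S\in\mathcal S$. Moreover, $Z_{(i)}=e^{-\varepsilon}(X_{t-1})_{(i)}$ has spectral radius below $e^{-\varepsilon}$.

Apply Step 2 to $Z$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so Lemma A.1 ii) gives

$$g_b\le\frac1{1-e^{-\varepsilon}}\le1+\frac1\varepsilon\le N^3.$$

Every cycle misses a member of $\mathcal S$, and $\mathcal S$ has at most $N^s$ members. By Lemma 4, $\phi<N^sN^{3s}=R$. Dividing row $i$ by $R$ divides $\phi$ by $R$. Hence (6) and Lemma A.1 iii) give $\rho(X_t)<1$, completing the induction.

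Let $\nu$ be a stationary distribution of $Q$. Since $p\varepsilon\le\delta/(2\kappa_a)$ for all $a$, Lemma A.2 applied to $X_p$ gives

$$\frac\delta2\sum_a\frac{\nu_a}{\kappa_a}<4s\ln N\sum_{a\in U}\nu_a.\tag{14}$$

Let $U_1,\dots,U_{m'}$ be disjoint members of $\mathcal S$, and put $\alpha_j\doteq\max_{a\in U_j}\kappa_a$. Divide (14) for $U_j$ by $\alpha_j$ and sum over $j$. Since $\sum_j\sum_{a\in U_j}\nu_a/\alpha_j\le\sum_a\nu_a/\kappa_a$, we obtain

$$\delta\sum_{j=1}^{m'}\frac1{\alpha_j}<8s\ln N.\tag{15}$$

In class (G1), $\alpha_j\le1$, and taking $m'=m$ proves i).

For ii), the bound is trivial unless $m>2s$. In that case, $m'\ge m-s\ge m/2$ of the disjoint members avoid $S^*$. Lemma 3 ii) for $S^*$ gives

$$\sum_j\alpha_j\le m'+\sqrt{m'N}\le2\sqrt{m'N}.$$

Thus $\sum_j1/\alpha_j\ge(m')^{3/2}/(2\sqrt N)\ge m^{3/2}/(6\sqrt N)$, and (15) proves ii).

For iii), follow a largest entry of each row of $Q$ until a node repeats. This produces a cycle whose entries are all at least $1/N$. It misses some $S\in\mathcal S$.

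By Lemma 3 ii), $\kappa_a^S-\delta\le2\sqrt N/\lambda_*$ for $a\notin S$. Hence

$$\frac{\kappa_a^S}{\kappa_a^S-\delta}\ge1+\frac{\lambda_*-1}{2\sqrt N}\ge\frac{\lambda_*}{2\sqrt N}.$$

Lemma 3 iii) and $\rho(Q_{(S)})\ge1/N$ now give $\lambda_*<2N^{3/2}$. ∎

Proposition 2 and Theorem 7 iii) show that a fixed network with fixed informed sets tolerates all values of the eigenvalues exactly when those sets are threaded.

**Sharpness:** The next construction makes it unlikely that a walk around a ring skips the nodes attached to it.

**Proposition 8.** *Let $N\ge3$ and $s\ge1$ be integers with $2s\ln N<N$. There are a strongly connected digraph and $N-s+1$ disjoint informed sets of size at most $s$, not threaded, for which the plant $A=\lambda I_{N-s+1}$ has a successful design in (G1) whenever*

$$1\le|\lambda|^N<\Big(\frac{N}{2s\ln N}\Big)^s.$$

*For $s=1$, the informed sets are all the singletons.*

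*Proof.* Take a directed ring of $N-s$ nodes. Attach $s$ pendant nodes to distinct ring nodes, by edges in both directions. Ring node $j$ measures the $j$th state entry, and every pendant node measures the last one. Assumption 1 holds. A cycle through a pendant node contains only one ring node, so the informed sets are not threaded.

Put $\eta\doteq2s\ln N/N$. A ring node with a pendant gives weight $\eta$ to its ring predecessor and weight $1-\eta$ to its pendant. All other edges have weight $1$, and $k=1$. Thus $I-\mathcal L=\mathcal A$.

Deleting the pendants leaves the ring, with spectral radius $\eta^{s/(N-s)}\le\eta^{s/N}$. After deleting a ring node, the only cycles are disjoint ones of length two. The spectral radius is then at most

$$\sqrt{1-\eta}\le e^{-\eta/2}=N^{-s/N}\le\eta^{s/N}.$$

Since $\eta^{s/N}<1/|\lambda|$, condition (3) holds. ∎

Let $\Lambda_N$ be the supremum of the values $\lambda_*$ attainable on non-Hamiltonian digraphs in the setting of Theorem 6. In class (G1), we have proved

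$$\frac{N}{2\ln N}\le\Lambda_N^N\le e(N+1),\qquad\text{so that}\qquad\Lambda_N=1+(1+o(1))\frac{\ln N}{N}.$$

In class (G2), the quantity $(\Lambda_N-1)N/\ln N$ lies between $1-o(1)$ and $3+o(1)$. In class (G3), it lies between $1-o(1)$ and $48+o(1)$. For large $N$, $s\le\sqrt N$ and $m=N-s+1$, Proposition 8 also matches Theorem 7 i) and ii) up to absolute constants.

**Corollary 9.** *Fix a real $\lambda$ with $|\lambda|>1$ and one of the classes (G1)–(G3). Given a strongly connected digraph on $N$ nodes, it is NP-complete to decide whether the plant $A=\lambda I_N$, with agent $i$ measuring the $i$th state entry, admits a successful design.*

*Proof.* By Theorem 6, for all $N$ above a threshold depending only on $\lambda$, a successful design exists exactly when the digraph is Hamiltonian. Deciding Hamiltonicity is NP-complete [13], and finitely many exceptional instances do not change this. ∎

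**Remark 10.** The results of [1]–[3] test a given weighting, whereas Theorems 6 and 7 bound all weightings at once. According to [1, Remark 5] and [3], the conditions for the scheme of [2] and for the first scheme of [3] are more restrictive than that of [1]. Our bounds for (G2) therefore apply to them too.

The bounds concern observers of the form (2). They do not cover matrix gains, additional compensator states, or the separate weights of [7]. In particular, they quantify the cost of sharing weights instead of choosing them separately.

Hamiltonian cycles are known to optimize several Markov chain functionals. Borkar, Ejov and Filar [14] introduced a Hamiltonicity gap for doubly stochastic matrices. Kirkland [15] determined the smallest Kemeny constant on a given digraph, and Borkar and Miclo [16] studied when Hamiltonian cycles minimize mean communication times. Those works concern low-order moments of hitting or return times, while (3) concerns their exponential tails.

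In matrix terms, Theorem 6 i) says that an irreducible stochastic matrix with a non-Hamiltonian digraph has a principal submatrix of order $N-1$ with spectral radius at least $(e(N+1))^{-1/N}$. For the permutation matrix of a Hamiltonian cycle, all these radii are zero.

## IV. Numerical Example

Consider $N$ copies of the Pendubot of [1], each measuring only its own joint angles. Each copy has the eigenvalue $1.042$, so Theorem 6 applies with $\delta\approx0.0403$. The complex pair is covered by Remark 1.

Place the Pendubots on a $p\times p$ grid, with two-way links between horizontal and vertical neighbors.

- For even $p$, the grid is Hamiltonian. Proposition 2 gives a successful design with weights in $\{0,1\}$ and $k=1$.
- For odd $p$, the grid is bipartite with an odd number of nodes, so it is not Hamiltonian. At $p=23$, the bound of Theorem 6 ii) is $(2+3\ln529)/528\approx0.0394<\delta$, and it decreases with $p$.

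Thus the observer of [1] works on the $22\times22$ and $24\times24$ grids, but no nonnegative weights and miniblock gains make it work on the $23\times23$ grid.

Smaller non-Hamiltonian formations can be feasible. Take the digraph of Proposition 8 with $N=60$ and $s=1$, and use $\eta=0.08$. The two relevant spectral radii are $\sqrt{0.92}\approx0.9592$ and $0.08^{1/59}\approx0.9581$. Both are below $1/1.042\approx0.9597$.

## V. Conclusions

We have bounded what weight design can achieve for Jordan-form observers with shared nonnegative weights and constant scalar gains. Suppose that each agent alone fully observes a miniblock with eigenvalue of modulus at least $\lambda_*$. Hamiltonian networks then allow every $\lambda_*$, while the best non-Hamiltonian networks allow only $1+\Theta(\ln N/N)$. Separate gains for each miniblock, or for each agent and miniblock, improve this extremal margin by at most a constant factor.

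The leading constant is $1$ for a common averaging gain. Its exact value in classes (G2) and (G3) remains open, as does the need for the factor $\sqrt{N/m}$ in Theorem 7.

## Appendix

The first lemma collects standard facts. The second is a special case of an inequality of Friedland and Karlin [17].

**Lemma A.1.** *Let $X$ be a weighting, with $\Delta$ and $w$ defined as in Step 2.*

*i) For $i\notin S$,*

$$\Delta(S)=\Delta(S\cup i)-\sum_{\gamma\ni i,\ \gamma\cap S=\emptyset}w(\gamma)\Delta(S\cup\gamma).$$

*ii) If $\rho(X_{(S)})<1$, then $\Delta(S)>0$ and, for $b\notin S$,*

$$\frac{\Delta(S\cup b)}{\Delta(S)}=\sum_{t\ge0}\big[(X_{(S)})^t\big]_{b,b}\ge1.$$

*This ratio does not increase when $S$ is enlarged or the entries of $X$ are decreased.*

*iii) If $\rho(X_{(i)})<1$ and $\Delta(\emptyset)>0$, then $\rho(X)<1$.*

*Proof.* i) Group the permutations in $\det(I-X_{(S)})$ by their cycle through $i$. A cycle of length $p\ge2$ contributes the factor $(-1)^{p-1}(-1)^pw(\gamma)=-w(\gamma)$.

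ii) The function $\det(I-tX_{(S)})$ has no zero for $0\le t\le1$, so $\Delta(S)>0$. The identity follows from Cramer's rule and the Neumann series. Its right-hand side sums the weights of the closed walks at $b$ that avoid $S$, which gives the monotonicity.

iii) Let $X_t$ be $X$ with row $i$ multiplied by $t$, for $0\le t\le1$. Then $\det(I-X_t)$ is affine in $t$ and positive at both endpoints, so $1$ is never an eigenvalue. The Perron root of $X_t$ is continuous and is below $1$ at $t=0$. Hence it is below $1$ at $t=1$. ∎

**Lemma A.2.** *Let $\nu$ be a stationary distribution of $Q$. If $\rho(X(v))<1$, then $\sum_a\nu_av_a<0$.*

*Proof.* The vector $z=(I-X(v))^{-1}\mathbf 1$ is positive and satisfies $z_a>e^{v_a}[Qz]_a$. By concavity of the logarithm,

$$\ln z_a>v_a+\sum_b[Q]_{a,b}\ln z_b.$$

Multiply by $\nu_a$, sum over $a$, and use $\nu^\top Q=\nu^\top$. ∎

## References

[1] G. Fattore, M. E. Valcher, R. Gao and G.-H. Yang, "Distributed state estimation of discrete-time LTI systems via Jordan canonical representation," arXiv:2603.10656, 2026.

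[2] R. Gao and G.-H. Yang, 2025. Reference [2] of [1], cited here as described in [1] and [3].

[3] G. Fattore, M. E. Valcher, R. Gao and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

[4] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Automat. Control*, 62(2), 2017.

[5] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Automat. Control*, 63(7), 2018.

[6] L. Wang, J. Liu, B. D. O. Anderson and A. S. Morse, "Split-spectrum based distributed state estimation for linear systems," *Automatica*, 161, 2024.

[7] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Automat. Control*, 63(11), 2018.

[8] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Automat. Control*, 61(2), 2016.

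[9] Y. Yan, S. Stüdli, M. M. Seron and R. H. Middleton, "Discrete-time consensus networks: scalability, grounding and countermeasures," arXiv:2102.06633, 2021.

[10] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[11] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

[12] R. Zhao, G. Yang, J. Fleming and B. Chen, "Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework," arXiv:2603.20144, 2026.

[13] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[14] V. S. Borkar, V. Ejov and J. A. Filar, "On the Hamiltonicity gap and doubly stochastic matrices," *Random Structures & Algorithms*, 34, 2009.

[15] S. Kirkland, "Fastest expected time to mixing for a Markov chain on a directed graph," *Linear Algebra Appl.*, 433, 2010.

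[16] V. Borkar and L. Miclo, "On the fastest finite Markov processes," arXiv:1608.07958, 2016.

[17] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, 42, 1975.
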